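\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\hW}{\widehat W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TVM}{\mathrm{TVM}}

\title[How Diffuse Can the Prior Be?]{How Diffuse Can the Prior Be?\\ A Sharp Threshold for Quasi-Bayesian Inference in the Multinomial Probit Model}
\author{Claude}
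\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quasi-Bayesian control function method of Liu and Yu (2024) is justified for a fixed proper prior, but is implemented with diffuse or flat priors on the coefficients. We determine when this extension is legitimate in a multinomial probit model with $J+1\ge3$ alternatives, alternative-specific intercepts, the first error variance normalized to one, and an inverse Wishart prior with $\nu$ degrees of freedom. Let $\kappa$ count the coefficients that do not enter the normalized utility. If $\kappa\ge\nu-J+2$, the flat-prior quasi-posterior is improper for every data set and every first stage. For data that are not separated, it is proper otherwise. In the improper case, on any such data, increasingly diffuse Gaussian priors drive to zero the estimated effect of a price with a common coefficient on the demand for alternatives $2,\dots,J$. With bounded regressors, an identified model and a consistent first stage, the Bernstein--von Mises theorem with moments of order $a$ holds uniformly over prior variances of at least one if and only if $\kappa+a<\nu-J+2$. For three alternatives we find the exact exponent in the growth of the prior variance at which it breaks down. The results also apply without a first stage, in particular to the prior of Imai and van Dyk (2005).

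\medskip
\noindent Key words: Bernstein--von Mises theorem, control function, improper posterior, multinomial probit, scale normalization
\end{abstract}

\maketitle

\section{Introduction}

The multinomial probit (MNP) model is often fitted by Bayesian simulation, because its choice probabilities are multivariate integrals. \cite{LY} extend this practice to endogenous regressors. They estimate a control function nonparametrically, insert it in the likelihood, and apply Bayes' rule. They prove that the resulting quasi-posterior is asymptotically normal, together with its moments, and that bootstrapping its mean gives valid confidence intervals. Their theory fixes a proper prior and, for the MNP model, a compact parameter space. Their simulations use prior variances of $100$, $1000$ and $+\infty$, and the choice hardly matters. A flat prior on the coefficients is also allowed in the specification of \cite{IvDa}, on which those simulations rely. It is natural to expect that the theory extends to such priors. This paper shows that it does so only up to an explicit threshold, which ordinary specifications exceed.

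The setting is as follows. There are alternatives $0,1,\dots,J$, with $J\ge2$. Given a regressor matrix $w\in\R^{J\times d}$ with rows $w_1,\dots,w_J$, the utilities relative to alternative $0$ are
\begin{equation}\label{model}
U_0=0,\qquad U_j=w_j\beta+\epsilon_j\quad(1\le j\le J),\qquad \epsilon\sim\mathbb N(0,\Sigma),\quad \Sigma_{11}=1.
\end{equation}
Write $\theta=(\beta,\eta)$, where $\eta$ collects the free entries of the Cholesky factor of $\Sigma$. The parameter space $\Theta$ contains all such pairs. Let $p_\theta(j\mid w)$ be the probability that $U_j$ is the largest utility. We observe choices $C_i$ and matrices $\hW_i$, some columns of which may be estimated control functions. With a $\mathbb N(0,s^2I_d)$ prior on $\beta$ and an independent prior $\Pi$ on $\eta$, the unnormalized quasi-posterior is
\begin{equation}\label{Q}
Q_{n,s}(d\theta)=L_n(\theta)\,e^{-|\beta|^2/(2s^2)}\,d\beta\,\Pi(d\eta),\qquad
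L_n(\theta)=\prod_{i=1}^np_\theta(C_i\mid\hW_i).
\end{equation}
The flat prior is $s=\infty$. When $Q_{n,s}$ is finite, $\Pi_{n,s}$ denotes its normalization. We ask when $\Pi_{n,\infty}$ and its moments exist, and how large $s$ may be before the normal approximation fails.

For inverse Wishart priors with $\nu$ degrees of freedom, in models with intercepts, the answers depend on two numbers. One is $q=\nu-J+2$. The other is the number $\kappa$ of coefficients that do not enter $U_1$, such as the intercepts and control function coefficients specific to alternatives $2,\dots,J$.

Our first results hold in finite samples. If $\kappa\ge q$, the flat-prior quasi-posterior is improper whatever the data are, even though $\Pi$ is proper and $\Sigma_{11}=1$ fixes the scale. If the data are not separated, it is proper with a finite moment of order $a$ exactly when $\kappa+a<q$. For $\nu=J+1$, impropriety begins at five alternatives with intercepts alone, and at three alternatives once both first-stage residuals enter both utilities with free coefficients. Passing to the limit through proper priors does not help. When $\kappa\ge q$ and $s\to\infty$, any non-separated sample leads to the conclusion that a price with a common coefficient has no effect on the demand for alternatives $2,\dots,J$.

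Our large sample results assume bounded regressors, identification and a consistent first stage. The Bernstein--von Mises (BvM) theorem of \cite{LY} with moments of order $a$ holds on all of $\Theta$, uniformly in $s\ge1$, if and only if $\kappa+a<q$. When $\kappa>q$, the normal approximation is lost when $\log s$ is of order $n$. For three alternatives the transition is at $\log s\sim n\Delta/(\kappa-q)$, where $\Delta$ is the Kullback--Leibler divergence from the true model to an explicit family of sequential choice models. For more alternatives we bracket the constant but do not determine it. We also show why the problem is easy to miss: a well initialized Gibbs sampler for the improper target behaves correctly for exponentially many iterations.

The argument rests on one way of sending $\theta$ to infinity. Add to the errors a single large factor $Tf_j\xi$, where $\xi$ is standard normal and the loadings $f_1=0,f_2,\dots,f_J$ are distinct, and take intercepts $-Tf_j^2/2$. As $T\to\infty$, the consumer picks the loading closest to $\xi$. If this is $f_1$, she then chooses between $0$ and $1$ on the original scale. Every choice keeps a positive probability, so no sample can rule these parameters out. Only one eigenvalue of $\Sigma$ has grown, which costs a factor $T^{-q}$ in prior mass. Yet all $\kappa$ coefficients absent from $U_1$ can now range over a set of volume $T^\kappa$. A matching upper bound shows that no other route to infinity carries mass of larger order.

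\subsection{Related Literature}

For a known error distribution, propriety under a flat prior is a question about separation of the data. See \cite{CS} for binary response and \cite{SLS} for multinomial choice, the latter being the closest result on existence. The conjugacy theory of \cite{FD} also conditions on $\Sigma$. When $\Sigma$ is unknown, we find an obstruction that no condition on the data can remove.

Priors that impose $\Sigma_{11}=1$ were developed by \cite{MPR}, \cite{Nobile} and \cite{IvDa}; the samplers in the last paper were corrected by \cite{JvD}. \cite{BN} observed that predictions can depend on which variance is normalized, and proposed to fix the trace instead. \cite{Keane} documented how flat the MNP likelihood can be. We are not aware of an earlier criterion for propriety or for the existence of moments under these priors, or of a description of their diffuse limit.

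In mixed models, \cite{HC} showed that a Gibbs sampler may give no sign of an improper posterior, and \cite{NM} showed that diffuse proper priors may be a poor remedy. There the difficulty comes from the prior on variance components. Here it comes from the prior on the regression coefficients. That time averages of integrable functions vanish under an improper target is a known principle \citep{AR}, which we use in Theorem \ref{thm:gibbs}(ii). The local part of our BvM proof is classical, and the norm is that of \cite{CH}. The new part is the two-sided estimate of the mass at infinity.

\subsection{Organization}

Section \ref{sec:main} states the assumptions and the main results. Section \ref{sec:PT} applies them to the Petrin--Train model and gives a primitive condition for identification. Section \ref{sec:conc} concludes. Appendix \ref{appA} proves the main results from four lemmas, which are proved in Appendix \ref{appB}.

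\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $x_\pm=\max(\pm x,0)$. Positive constants $c,C$ may change from line to line. Put $w_0=0$ and $\epsilon_0=0$. The standard deviation of $\epsilon_j-\epsilon_k$ is $\sigma_{jk}$, and
\[
t=(\tr\Sigma)^{1/2}=(1+|\eta|^2)^{1/2},\qquad \sigma_*=\min_{j\ge2,\ k\ne j}\sigma_{jk}.
\]
Thus $\sigma_{10}=1$ and $\sigma_{j0}\le t$. We write $\widetilde\Sigma\sim\mathbb{IW}_J(\nu,\Psi)$ if $\widetilde\Sigma^{-1}$ is Wishart with $\nu$ degrees of freedom and scale matrix $\Psi^{-1}$.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Assumptions and Discussions}

The finite sample results use only the first two assumptions.

\begin{assumption}[Prior]\label{as:prior}
Let $\widetilde\Sigma\sim\mathbb{IW}_J(\nu,\Psi)$, with $\nu>J-1$ and $\Psi$ positive definite. Under $\Pi$, the matrix $\Sigma$ has either (a) the law of $\widetilde\Sigma$ given $\widetilde\Sigma_{11}=1$, or (b) the law of $\widetilde\Sigma/\widetilde\Sigma_{11}$.
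\end{assumption}

\begin{assumption}[Design]\label{as:design}
The matrices $\hW_i$ lie in a compact set $\cW$, and no $\beta\ne0$ satisfies $w\beta=0$ for all $w\in\cW$. If $J\ge3$, each of $U_2,\dots,U_J$ has its own intercept.
\end{assumption}

\begin{assumption}[First-stage Estimation]\label{as:first}
The pairs $(C_i,W_i)$ are i.i.d.\ with law $P_0$, and $P_0(C_i=j\mid W_i)=p_{\theta_0}(j\mid W_i)$ for some $\theta_0\in\Theta$. The set $\cW$ does not depend on $n$, contains the support of $W_i$, and lies in its linear span. Moreover, $n^{-1}\sum_i|\hW_i-W_i|=o_{P_0}(1)$.
\end{assumption}

\begin{assumption}[Identification]\label{as:id}
If $\theta_m\in\Theta$ and $p_{\theta_m}(\cdot\mid W_i)\to p_{\theta_0}(\cdot\mid W_i)$ in probability as $m\to\infty$, then $\theta_m\to\theta_0$. The information matrix $V_0=-\E_0\nabla^2_\theta\log p_{\theta_0}(C_i\mid W_i)$ is positive definite.
\end{assumption}

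Prior (a) is the one in Assumption 3.4 of \cite{LY}, and prior (b) is that of \cite{IvDa}. For a given sample one can take $\cW=\{\hW_1,\dots,\hW_n\}$, so compactness matters only asymptotically. The intercepts are needed only for the negative results. The span condition in Assumption \ref{as:first} says that the estimated regressors obey the same linear identities as the true ones. No first-stage rate is required. Assumption \ref{as:id} asks that $\theta_0$ be well separated in the unrestricted parameter space, and Proposition \ref{prop:id} verifies it.

Define
\begin{equation}\label{kappa}
\cN=\{\beta:w_1\beta=0\text{ for all }w\in\cW\},\qquad \kappa=\dim\cN,\qquad q=\nu-J+2>1,
\end{equation}
and let $\beta^\perp$ be the orthogonal projection of $\beta$ on $\cN^\perp$. If the regressors that appear in $U_1$ are not collinear, $\beta^\perp$ consists of their coefficients and $\kappa$ counts the rest.

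We say that the sample \emph{overlaps} if the following holds for every $j\ge1$ and every $\beta$ such that $w_j\beta$ is not identically zero on $\cW$: some $i$ has either $C_i=j$ and $\hW_{ij}\beta<0$, or $C_i=0$ and $\hW_{ij}\beta>0$. This is the usual absence of separation in each binary comparison with the baseline. Under Assumptions \ref{as:design} and \ref{as:first} it holds with probability tending to one; see the proof of Lemma \ref{lem:lik}.

\subsection{Finite Sample Behaviors of Quasi-Posteriors}

\begin{theorem}[Existence]\label{thm:exist}
Let Assumptions \ref{as:prior} and \ref{as:design} hold, and let $a\ge0$.
\begin{enumerate}
\item[(i)] If $\kappa+a\ge q$, then for every sample and every $\ell\notin\cN^\perp$,
\[
\int t^a\,dQ_{n,\infty}=\infty\qquad\text{and}\qquad\int|\ell^\top\beta|^a\,dQ_{n,\infty}=\infty .
\]
The first equality also holds when $\kappa=0$.
\item[(ii)] If $\kappa+a<q$ and the sample overlaps, then for every $r\ge0$,
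\[
\int(1+|\theta|^a+|\beta^\perp|^r)\,dQ_{n,\infty}<\infty .
\]
\end{enumerate}
In particular, an overlapping sample has a proper flat-prior quasi-posterior if and only if $\kappa<q$.
\end{theorem}

One might hope that impropriety affects only an arbitrary scale, and that choice probabilities have a sensible diffuse limit. To examine this, let $e_l\in\R^d$ be a coordinate vector in $\cN^\perp$. The leading case is that column $l$ of $w$ holds prices, with a coefficient common to all alternatives. Fix an alternative $j\ge2$, a regressor value $w$ and a price change $x\in\R^J$. The effect on demand is
\begin{equation}\label{effect}
\cE(\theta)=p_\theta(j\mid w+xe_l^\top)-p_\theta(j\mid w).
\end{equation}
This quantity is bounded and does not depend on how utilities are scaled.

\begin{theorem}[Diffuse Limit]\label{thm:collapse}
Let Assumptions \ref{as:prior} and \ref{as:design} hold with $\kappa\ge q$. For every overlapping sample and every $T<\infty$,
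\[
\lim_{s\to\infty}\Pi_{n,s}(t\le T)=0\qquad\text{and}\qquad\lim_{s\to\infty}\int|\cE|\,d\Pi_{n,s}=0 .
\]
\end{theorem}

The limit is the same however large the sample is, and however strongly the observed choices respond to price.

\subsection{Large Sample Behaviors of Quasi-Posteriors}

We now let $s$ grow with $n$. The mass at infinity, weighted by a moment of order $a$, is governed by
\begin{equation}\label{G}
G_a(s)=1+\int_1^sT^{\kappa+a-q-1}\,dT,\qquad 1\le s\le\infty .
\end{equation}
This must be weighed against the loss of fit. For a system of choice probabilities $p$, let
\[
K(p)=\E_0\log\{p_{\theta_0}(C_i\mid W_i)/p(C_i\mid W_i)\}.
\]
Let $\cB$ be the set of uniform limits on $\cW$ of sequences $p_{\theta_m}$ with $t(\theta_m)\to\infty$.

The following explicit family turns out to lie in $\cB$. Take $u\in\cN^\perp$, $b\in\cN$, a vector $f=(0,1,f_3,\dots,f_J)^\top$ with distinct entries, and a standard bivariate normal pair $(\epsilon_1,\xi)$ with correlation $\rho$. The consumer first maximizes $w_jb+f_j\xi$ over $1\le j\le J$. A maximizer $j\ge2$ is chosen. If the maximizer is $1$, she chooses $1$ when $w_1u+\epsilon_1>0$, and $0$ otherwise. Call the resulting probabilities $p^*_{u,b,f,\rho}$. Let $\cB_1$ consist of those that have $|\rho|<1$ and are positive everywhere on $\cW$. Set
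\[
\Delta_-=\inf_{p\in\cB}K(p),\qquad \Delta_+=\inf_{p\in\cB_1}K(p).
\]

Let $\widehat\theta_n=(\widehat\beta_n,\widehat\eta_n)$ maximize $L_n$. This two-stage estimator exists with probability tending to one. Let $\tilde\pi_{n,s}$ be the density of $h=\sqrt n(\theta-\widehat\theta_n)$ under $\Pi_{n,s}$, and let $\varphi$ be the $\mathbb N(0,V_0^{-1})$ density. Theorem 2.1 of \cite{LY} concerns the distance
\[
\TVM_a(n,s)=\int(1+|h|^a)\,|\tilde\pi_{n,s}(h)-\varphi(h)|\,dh .
\]
It assumes a finite prior moment of order $a$, which here means $a<q$ and $s<\infty$.

\begin{theorem}[Critical Prior Variance]\label{thm:bvm}
Let Assumptions \ref{as:prior} to \ref{as:id} hold. Then $0<\Delta_-\le\Delta_+<\infty$, and $\Delta_-=\Delta_+$ if $J=2$. Let $0\le a<q$ and $s_n\in[1,\infty]$.
\begin{enumerate}
\item[(i)] If $\limsup n^{-1}\log G_a(s_n)<\Delta_-$, then $\sup_{1\le s\le s_n}\TVM_a(n,s)=o_{P_0}(1)$. This remains true if $|\sqrt n(\beta-\widehat\beta_n)^\perp|^r$ is added to the weight, for any $r\ge0$.
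\item[(ii)] If $s_n<\infty$ and $\liminf n^{-1}\log G_a(s_n)>\Delta_+$, then $\TVM_a(n,s_n)\ge1$ with probability tending to one.
\item[(iii)] If the condition in (ii) holds with $a=0$, then $\Pi_{n,s_n}(t\le T)=o_{P_0}(1)$ for every $T$. If also $J=2$, then $\int|\cE|\,d\Pi_{n,s_n}=o_{P_0}(1)$.
\end{enumerate}
\end{theorem}

For $J=2$, write $\Delta$ for the common value. When $\kappa+a>q$, convergence with moments of order $a$ is lost at $\log s_n\sim n\Delta/(\kappa+a-q)$. When $\kappa+a=q$, it is lost at $\log\log s_n\sim n\Delta$. When $\kappa+a<q$, the function $G_a$ is bounded, and this leads to the following dichotomy for every $J$.

\begin{corollary}[Uniformity]\label{cor:uniform}
Let Assumptions \ref{as:prior} to \ref{as:id} hold, and let $a\ge0$. Then
\[
\sup_{1\le s<\infty}\TVM_a(n,s)=o_{P_0}(1)\quad\text{if and only if}\quad\kappa+a<\nu-J+2 .
\]
In that case the convergence also holds for the flat prior.
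\end{corollary}

\subsection{Consequences for the Bootstrap and the Sampler}

Algorithm 1 of \cite{LY} recomputes the first stage and the quasi-posterior mean on each resample. Let $W_i^*$ and $\hW_i^*$ be the true and the re-estimated regressors in a resample.

\begin{corollary}[Bootstrap]\label{cor:boot}
Let Assumptions \ref{as:prior} to \ref{as:id} hold. Suppose that $\hW_i^*\in\cW$ and that $n^{-1}\sum_i|\hW_i^*-W_i^*|\to0$ in probability.
\begin{enumerate}
\item[(i)] Let $\kappa<q$ and $\ell\in\cN^\perp$, or let $\kappa+1<q$ and $\ell\in\R^d$. In both the original sample and the resample, the quasi-posterior mean of $\ell^\top\beta$ differs from the corresponding two-stage estimator by $o_P(n^{-1/2})$, uniformly in $s\in[1,\infty]$.
\item[(ii)] Let $\kappa\ge q$, and form the percentile interval of a fixed level $1-\alpha$ from the bootstrap quasi-posterior means of $\cE$. With probability tending to one, the sample is such that both endpoints tend to zero as $s\to\infty$.
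\end{enumerate}
\end{corollary}

Under (i), bootstrap consistency passes from the two-stage estimator to the flat-prior quasi-posterior mean. Conditions for the former, including a first-stage rate, are as in \cite{LY}. Under (ii), the interval eventually excludes any nonzero true effect.

Consider next the data augmentation Gibbs sampler for prior (a) with $s=\infty$. Each iteration draws $\Sigma$, then $\beta$, then all latent utilities, from their full conditional laws. These laws are proper for an overlapping sample, so the sampler runs even when there is no posterior. Let $B\subset\Theta$ be a sufficiently small closed ball centered at $\theta_0$. We start the sampler with $\theta$ drawn from the normalized restriction $\Pi^B_n$ of $Q_{n,\infty}$ to $B$, and the utilities drawn from their conditional law.

\begin{theorem}[Metastability]\label{thm:gibbs}
Let Assumptions \ref{as:prior}(a) and \ref{as:design} to \ref{as:id} hold with $\kappa\ge q$.
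\begin{enumerate}
\item[(i)] Under $\Pi_n^B$, the law of $h$ converges to $\mathbb N(0,V_0^{-1})$ in total variation, in probability. There is $c>0$ such that, for samples of probability tending to one, the first $e^{cn}$ draws all lie in $B$ with probability at least $1-e^{-cn}$, and the law of each is within $e^{-cn}$ of $\Pi_n^B$ in total variation.
\item[(ii)] Fix an overlapping sample and $T<\infty$. As $S\to\infty$, the fraction of the first $S$ draws with $t\le T$ tends to zero in probability. If $J=2$, so does the average of $\cE$ over these draws.
\end{enumerate}
\end{theorem}

Stable output is therefore no evidence of propriety.

\section{The Petrin--Train Model}\label{sec:PT}

In the model of \cite{PT}, as formulated by \cite{LY}, differenced prices satisfy $X_{ij}=\zeta_j(Z_{ij})+v_{ij}$, and the residuals $\hat v_{ij}$ enter the utilities. We include intercepts and a vector $D_i$ of $k\ge0$ consumer characteristics with alternative-specific coefficients:
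\[
U_{ij}=\mu_j+\tilde\beta X_{ij}+D_i^\top\delta_j+(\text{control term})_{ij}+\epsilon_{ij}.
\]
Suppose the regressors in $U_{i1}$ are not collinear. Table \ref{tab} gives $\kappa$ for three forms of the control term. Its last column applies Theorem \ref{thm:exist} with $k=0$ and $\nu=J+1$, the default degrees of freedom in the software of \cite{IvDb}. For this choice $q=3$.

\begin{table}[ht]
\caption{Impropriety under a flat prior and the normalization $\Sigma_{11}=1$.}\label{tab}
\begin{tabular}{lll}
\toprule
Control term & $\kappa$ & Improper for $k=0$, $\nu=J+1$\\
\midrule
$\lambda v_{ij}$, or none & $(J-1)(k+1)$ & five or more alternatives\\
$\lambda_jv_{ij}$ & $(J-1)(k+2)$ & four or more alternatives\\
$\sum_m\lambda_{jm}v_{im}$ & $(J-1)(k+J+1)$ & three or more alternatives\\
\bottomrule
\end{tabular}
\end{table}

The first row is the main form of the control term in \cite{LY}, and the second is an extension that they mention. The table shows that correcting for endogeneity can itself destroy the posterior. With four alternatives and overlapping data, the model without control functions has a proper posterior, and the model with terms $\lambda_jv_{ij}$ does not. With three alternatives the latter model has a proper quasi-posterior, but $\lambda_2$ has no quasi-posterior mean to bootstrap.

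Assumption \ref{as:id} holds when the instruments move all prices freely.

\begin{proposition}\label{prop:id}
Let Assumptions \ref{as:design} and \ref{as:first} hold. Suppose that one column $X_i$ of $W_i$ has a nonzero true coefficient. Suppose also that, almost surely, the conditional law of $X_i$ given the other columns has a density that is positive on a nonempty open subset of $\R^J$. Then Assumption \ref{as:id} holds.
\end{proposition}

\begin{remark}
There are two simple remedies. One is to take $\nu>\kappa+J$, which gives the uniform BvM theorem with second moments. The other is the trace normalization of \cite{BN}. The bound $L_n\le\exp(-c|\beta|^2/\tr\Sigma)$ in Lemma \ref{lem:upper} does not use $\Sigma_{11}=1$. Hence, when $\tr\Sigma$ is fixed, an overlapping sample has a proper flat-prior posterior with all moments, under any proper prior on $\Sigma$.
\end{remark}

\begin{remark}
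Our results do not contradict the theorems of \cite{LY}, which fix a proper prior, and we make no claim about their numerical results. Their simulation model, as written, has no intercepts and $\kappa=0$. The proof of Theorem \ref{thm:exist}(ii) does not use intercepts, so it shows that the flat-prior quasi-posterior of that model is proper for overlapping samples.
\end{remark}

\section{Conclusion}\label{sec:conc}

In the MNP model with intercepts and one variance normalized, a flat prior on the coefficients competes with the tail of the inverse Wishart prior. The sign of $\nu-J+2-\kappa$ decides the outcome. If it is positive, the normal approximation of \cite{LY} extends, under our regularity conditions, to the full parameter space and to arbitrarily diffuse priors. Otherwise the flat-prior quasi-posterior never exists, and the diffuse limit removes the price response of $J-1$ alternatives. The exact critical exponent for four or more alternatives remains open.

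\appendix

\section{Proofs of Main Results}\label{appA}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
We have $G_a(\infty)=\infty$ if and only if $\kappa+a\ge q$. Part (i) is therefore Lemma \ref{lem:lower} with $s=\infty$. Part (ii) follows from $L_n\le L_n^{1/n}$ and Lemma \ref{lem:upper}(i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Constants may depend on the sample. Lemma \ref{lem:lower} gives $Q_{n,s}(\Theta)\ge cG_0(s)\to\infty$. Lemma \ref{lem:upper} gives $Q_{n,s}(t\le T)\le CT^\kappa$, which proves the first claim.

For any $M>0$, Lemma \ref{lem:upper}(iii) yields $|\cE|\le C|\beta^\perp|/M+\I\{\sigma_*\le M\}$. By Lemma \ref{lem:upper}(i) and (ii),
\[
\int|\cE|\,dQ_{n,s}\le\frac CM\,G_0(s)+C\Big(1+\kappa\int_1^sT^{\kappa-1}\,\Pi(t>T,\sigma_*\le M)\,dT\Big),
\]
with $C$ free of $M$ and $s$. The probability in the integral is $o(T^{-q})$ by Lemma \ref{lem:prior}, so the second term is $o(G_0(s))$. Divide by $Q_{n,s}(\Theta)$, let $s\to\infty$, and then let $M\to\infty$.
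\end{proof}

Let $\widehat{\mathbb P}_n$ be the empirical measure of $(C_i,\hW_i)$. By Assumption \ref{as:first}, its bounded Lipschitz distance to $P_0$ tends to zero in probability. Every subsequence has a further subsequence along which this holds almost surely. It is therefore enough to prove the large sample statements along a deterministic sequence of samples such that
\begin{equation}\label{weak}
\hW_i\in\cW\quad\text{and}\quad\widehat{\mathbb P}_n\Rightarrow P_0 .
\end{equation}

We use the following observation twice. Suppose $p_{\theta_m}(\cdot\mid W_i)$ converges almost surely to a limit with positive entries. Since
\[
p_\theta(j\mid w)\le\Phi(w_j\beta/\sigma_{j0}),\qquad p_\theta(0\mid w)\le\Phi(-w_j\beta/\sigma_{j0}),
\]
the sequence $w_j\beta_m/\sigma_{j0}(\theta_m)$ is bounded for almost every $w$. The set of such $w$ is a linear subspace, so it contains the span of $\cW$. Hence
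\begin{equation}\label{bounded}
\text{the linear maps } w\mapsto w_j\beta_m/\sigma_{j0}(\theta_m)\text{ on the span of $\cW$ have bounded norms.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
\emph{Step 1: the constants.} By Lemma \ref{lem:lower}, $\cB_1$ is a nonempty subset of $\cB$, so $\Delta_-\le\Delta_+<\infty$. If $\Delta_-=0$, Pinsker's inequality would give a sequence with $t(\theta_m)\to\infty$ and $p_{\theta_m}\to p_{\theta_0}$ in probability. This contradicts Assumption \ref{as:id}.

Now let $J=2$, and let $p=\lim p_{\theta_m}\in\cB$ have $K(p)<\infty$. Then $p$ is almost surely positive, and $R_m=\sigma_{20}(\theta_m)\to\infty$. By \eqref{bounded} and Assumption \ref{as:design}, $\beta_m^\perp$ and $\beta_m/R_m$ are bounded. Along a subsequence they converge to some $u\in\cN^\perp$ and $b\in\cN$, and the correlation of $(\epsilon_1,\epsilon_2)$ converges to some $\rho\in[-1,1]$. By \eqref{conv} below, $p=p^*_{u,b,f,\rho}$ with $f=(0,1)^\top$. If $|\rho|<1$, then $p\in\cB_1$. Each probability $p^*_{u,b,f,\rho}(j\mid w)$ is either free of $\rho$ or a bivariate normal quadrant probability, so it is continuous and monotone in $\rho$. If $|\rho|=1$, monotone convergence thus shows that $K(p)$ is a limit of values of $K$ on $\cB_1$. In both cases $K(p)\ge\Delta_+$, so $\Delta_-=\Delta_+$.

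\emph{Step 2: the local mass.} Choose a closed ball $B\subset\Theta$ centered at $\theta_0$ on which the Hessian of $\theta\mapsto K(p_\theta)$ is positive definite. The function $\log p_\theta(j\mid w)$ and its first two derivatives in $\theta$ are continuous on $B\times\cW$. By \eqref{weak}, the Hessian of $-n^{-1}\log L_n$ converges uniformly on $B$ to that of $K(p_\theta)$. By Lemma \ref{lem:lik}(ii), $\widehat\theta_n$ exists for large $n$ and tends to $\theta_0$. Taylor's formula shows that
\[
\I\{\widehat\theta_n+h/\sqrt n\in B\}\,L_n(\widehat\theta_n+h/\sqrt n)/L_n(\widehat\theta_n)
\]
is at most $e^{-c|h|^2}$ and converges pointwise to $e^{-h^\top V_0h/2}$. The prior $\Pi$ has a positive continuous density. Its products with $e^{-|\beta|^2/(2s^2)}$, for $s\in[1,\infty]$, are equicontinuous on $B$ and uniformly bounded away from zero and infinity. By dominated convergence, the density of $h$ under the normalized restriction of $Q_{n,s}$ to $B$ converges to $\varphi$ in $L^1$ with any polynomial weight, uniformly in $s$. Uniformly in $s$, we also obtain
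\begin{equation}\label{local}
Q_{n,s}(B)=L_n(\widehat\theta_n)e^{o(n)}=L_n(\theta_0)e^{o(n)}.
\end{equation}

\emph{Step 3: part (i).} Choose $\varepsilon>0$ such that $G_a(s_n)\le e^{n(\Delta_--3\varepsilon)}$ for large $n$, and take $T$ from Lemma \ref{lem:lik}(iii). Lemma \ref{lem:lik}(i) gives $L_n\le L_n^{1-1/n}F$, with $F$ as in \eqref{F} and free of $n$. Also, $L_n(\theta_0)^{-1/n}$ is bounded. Split the complement of $B$ according to whether $t\le T$. Lemmas \ref{lem:upper}(ii) and \ref{lem:lik} then give, for all $s\le s_n$ and large $n$,
\[
\int_{\Theta\setminus B}(1+|\theta|^a+|\beta^\perp|^r)\,dQ_{n,s}
\le CL_n(\theta_0)\big\{T^{\kappa+a}e^{-cn}+G_a(s_n)e^{-n(\Delta_--2\varepsilon)}\big\}.
\]
By \eqref{local}, this is exponentially small relative to $Q_{n,s}(B)$. Expressing the weight in terms of $h$ costs only a power of $n$. Together with Step 2, this proves (i).

\emph{Step 4: parts (ii) and (iii).} Apply Lemma \ref{lem:lower} with $K(p^*)$ close to $\Delta_+$ and $\varepsilon$ small. By \eqref{weak}, $\widehat{\mathbb P}_n\log\{(p^*-\varepsilon)/p_{\theta_0}\}$ converges to a number that can be made arbitrarily close to $-\Delta_+$. The condition in (ii) therefore gives $c>0$ such that
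\begin{equation}\label{big}
\int t^a\,dQ_{n,s_n}\ge L_n(\theta_0)e^{cn}\quad\text{for large }n .
\end{equation}
Along the $n$ with $\Pi_{n,s_n}(B)\le1/4$, we eventually have $\TVM_a\ge1$, because the normal approximation gives $B$ mass tending to one. Along the other $n$, \eqref{local} and \eqref{big} show that $\int t^a\,d\Pi_{n,s_n}\to\infty$. This is impossible if $a=0$, and it forces $\TVM_a\to\infty$ if $a>0$. This proves (ii).

If $\int_{\mathcal A}F\,d\beta\,d\Pi<\infty$, then $Q_{n,s_n}(\mathcal A)\le CL_n(\widehat\theta_n)^{1-1/n}=L_n(\theta_0)e^{o(n)}$. By \eqref{big} with $a=0$, $\Pi_{n,s_n}(\mathcal A)\to0$. Lemma \ref{lem:upper} allows $\mathcal A=\{t\le T\}$ and, for $J=2$, $\mathcal A=\{|\cE|>\varepsilon\}$. Since $|\cE|\le1$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
If $\kappa+a<q$, apply Theorem \ref{thm:bvm}(i) with $s_n=\infty$. For the converse, fix an overlapping sample. If $\kappa\ge q$, Theorem \ref{thm:collapse} shows that the mass of $\Pi_{n,s}$ leaves every bounded set as $s\to\infty$, so the supremum is at least $1$. If $\kappa<q\le\kappa+a$, Theorem \ref{thm:exist} and monotone convergence give $\int t^a\,d\Pi_{n,s}\to\infty$, so the supremum is infinite.
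\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boot}]
The bootstrap average of a bounded function of $(C_i^*,W_i^*)$ differs from its sample average by $O_P(n^{-1/2})$. Hence the empirical measure of $(C_i^*,\hW_i^*)$ converges weakly to $P_0$ in probability. The proof of Theorem \ref{thm:bvm} uses the sample only through \eqref{weak}, so it applies to resamples. Part (i) follows from Theorem \ref{thm:bvm}(i), with $(a,r)=(0,1)$ or with $a=1$, because $\varphi$ has mean zero. For (ii), with probability tending to one the resample overlaps with bootstrap probability above $1-\alpha/2$. On each overlapping resample, the quasi-posterior mean of $\cE$ tends to zero by Theorem \ref{thm:collapse}. So do its $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Let $\bar Q$ be the measure under which $\theta$ has marginal $Q_{n,\infty}$ and the utility vectors $U_i$ have their truncated normal conditional laws. The transition kernel $\mathsf P$ preserves $\bar Q$, as each of its three updates does. Denote the draws by $\theta^{(m)}$.

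(i) The first claim is Step 2 above. The initial law is at most $\bar Q/Q_{n,\infty}(B)$, so by invariance the same is true at every iteration. For any $T\ge1$, the probability that iteration $m$ is the first outside $B$ is therefore at most
\begin{equation}\label{exit}
\Pr\{t(\theta^{(1)})>T\}+Q_{n,\infty}(\theta\notin B,\ t\le T)/Q_{n,\infty}(B).
\end{equation}
As in Step 3, the second term is at most $T^\kappa e^{-c_1n}$ for large $n$ and all $T\ge1$. Here $c_1>0$ does not depend on the sequence of samples.

For the first term, the update of $\Sigma$ draws from prior (a) with parameters $\nu+n$ and $\Psi_n=\Psi+\sum_i(U_i-\hW_i\beta)(U_i-\hW_i\beta)^\top$. In the notation of \eqref{IW}, $t^2=1+\tr\Xi+|\gamma|^2$. For $n\ge2$, the conditional mean of $\tr\Xi$ is at most $\tr\Psi_n$, and that of $|\gamma|^2$ is at most $2\tr\Psi_n/\Psi_{11}$. For $\theta\in B$,
\[
\E\big(|U_i-\hW_i\beta|^2\mid\theta\big)\le t^2/p_\theta(C_i\mid\hW_i)\le C .
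\]
Thus the first term of \eqref{exit} is at most $Cn/T^2$. Take $T=e^{c_1n/(\kappa+2)}$ and $c<c_1/(\kappa+2)$, and sum \eqref{exit} over $m\le e^{cn}$. The sum is at most $e^{-cn}$ for large $n$. The law of each such draw, restricted to $B$, is dominated by $\Pi_n^B$ and has mass at least $1-e^{-cn}$. This gives the total variation bound.

(ii) Let $Q_{n,\infty}(\mathcal A)<\infty$. The kernel $\mathsf P$ is a contraction of $L^2(\bar Q)$. By the mean ergodic theorem, $S^{-1}\sum_{m\le S}\mathsf P^m\I_{\mathcal A}$ converges in $L^2(\bar Q)$ to some $g$ with $\mathsf Pg=g$. Invariance gives
\[
\iint\{g(x)-g(y)\}^2\,\bar Q(dx)\,\mathsf P(x,dy)=2\|g\|^2-2\langle g,\mathsf Pg\rangle=0 .
\]
The measure $\bar Q$ has a positive density on a product of three sets, one for each block. Hence $\mathsf P$ has a positive density with respect to $\bar Q$, and $g$ is constant. Since $\bar Q$ is infinite, $g=0$. The initial density belongs to $L^2(\bar Q)$, so the expected fraction of draws in $\mathcal A$ tends to zero. By Lemma \ref{lem:upper}, we may take $\mathcal A=\{t\le T\}$ and, for $J=2$, $\mathcal A=\{|\cE|>\varepsilon\}$.
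\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Write $w\beta=\tilde\beta x+\bar w\bar\beta$. Changing the sign of $x$ if needed, assume $\tilde\beta_0<0$. Let $\Phi_\Gamma$ be the centered normal distribution function with correlation matrix $\Gamma$. It is jointly continuous in $\Gamma$ and its argument, including at singular $\Gamma$.

Suppose $p_{\theta_m}\to p_{\theta_0}$ in probability. Every subsequence has a further one along which the convergence is almost sure and, by \eqref{bounded}, the following converge: the numbers $-\tilde\beta_m/\sigma_{j0}(\theta_m)$ to $c_j$, the functions $-\bar w_j\bar\beta_m/\sigma_{j0}(\theta_m)$ to $g_j(\bar w)$, and the correlation matrix of $\Sigma_m$ to $\Gamma$. For almost every $\bar w$ and all $x$ in an open box,
\[
\Phi_\Gamma\big((c_jx_j+g_j(\bar w))_{j\le J}\big)=p_{\theta_0}(0\mid x,\bar w).
\]
The right side increases strictly in each $x_j$, so every $c_j>0$. Both sides are then normal distribution functions in $x$, and the two laws agree on the box. The law on the right has a positive density, so the law on the left is nonsingular. Their log densities are quadratics that agree on an open set, so the laws coincide. Thus $c_j$, $g_j$ and $\Gamma$ take their true values. Since $\sigma_{10}=1$, we get in turn $\tilde\beta_m\to\tilde\beta_0$, $\Sigma_m\to\Sigma_0$ and $W_i\beta_m\to W_i\beta_0$ almost surely. Hence $\theta_m\to\theta_0$.

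If $\dot\theta^\top V_0\dot\theta=0$, the derivative of $p_\theta(0\mid x,\bar w)$ in direction $\dot\theta$ vanishes on an open box, for almost every $\bar w$. Differentiating once in each $x_j$ shows the same for the normal density with mean $-\bar w\bar\beta/\tilde\beta$ and covariance $\Sigma/\tilde\beta^2$. The derivatives of this mean and covariance must then vanish. As $\Sigma_{11}=1$, this gives $\dot\theta=0$.
\end{proof}

\section{Proofs of Technical Lemmas}\label{appB}

Assumptions \ref{as:prior} and \ref{as:design} are in force throughout. We use a standard property of the inverse Wishart law, obtained by applying Theorem 3.2.10 of \cite{Muirhead} to the inverse matrix. Let $\widetilde\Sigma\sim\mathbb{IW}_m(\nu,\Psi)$ and partition off the first coordinate. Put $\gamma=\widetilde\Sigma_{21}/\widetilde\Sigma_{11}$, and let $\Xi=\widetilde\Sigma_{22\cdot1}$ be the Schur complement. Then $\widetilde\Sigma_{11}$ is independent of $(\gamma,\Xi)$, and
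\begin{equation}\label{IW}
\widetilde\Sigma_{11}\sim\frac{\Psi_{11}}{\chi^2_{\nu-m+1}},\qquad
\Xi\sim\mathbb{IW}_{m-1}(\nu,\Psi_{22\cdot1}),\qquad
\gamma\mid\Xi\sim\mathbb N\Big(\frac{\Psi_{21}}{\Psi_{11}},\frac{\Xi}{\Psi_{11}}\Big).
\end{equation}

\begin{lemma}\label{lem:prior}
A draw of $\Sigma$ from $\Pi$ can be generated from independent variables $\tau$ and $\omega$ as the covariance matrix of
\begin{equation}\label{rep}
\epsilon=\tau A f\xi+\epsilon^\circ .
\end{equation}
Here $\tau^{-2}$ is a constant multiple of a $\chi^2_q$ variable. The scalar $A>0$, the vector $f=(0,1,f_3,\dots,f_J)^\top$ and the centered normal law of $(\xi,\epsilon^\circ)$ depend only on $\omega$, and $\xi$ has variance one. If $\rho$ is the correlation of $\xi$ and $\epsilon_1$, the law of $(f_3,\dots,f_J,\rho)$ has a positive density on $\R^{J-2}\times(-1,1)$. Moreover, for each $M$,
\[
\Pi(t>T)\le CT^{-q},\qquad \Pi(t>T,\ \sigma_*\le M)=o(T^{-q})\quad(T\to\infty).
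\]
\end{lemma}

\begin{proof}
By \eqref{IW}, under either prior $\Sigma$ is the covariance matrix of $(\epsilon_1,\ \gamma\epsilon_1+\sqrt\chi\,\Lambda z)$. Here $(\epsilon_1,z)$ is standard normal and $\Lambda$ is the Cholesky factor of $\Xi$. The variable $\chi$ equals $1$ in case (a) and $1/\widetilde\Sigma_{11}$ in case (b). In both cases it has all moments and is independent of $(\gamma,\Xi)$. Write $\gamma=\gamma_0+\Lambda g$, with $\gamma_0=\Psi_{21}/\Psi_{11}$ and $g\sim\mathbb N(0,I/\Psi_{11})$ independent of $(\Lambda,\chi)$.

Apply \eqref{IW} again, to $\Xi$. The first column of $\Lambda$ is $\tau(1,f_3,\dots,f_J)^\top$, where $\tau^{-2}$ is a multiple of $\chi^2_{\nu-J+2}$. The variable $\tau$ is independent of $f$ and of the lower right block $\Lambda'$ of $\Lambda$. The diagonal entries of $\Lambda'\Lambda'^\top$ are multiples of $1/\chi^2_{q+1}$. Given $\Lambda'$, the vector $(f_3,\dots,f_J)$ is normal with a fixed mean and covariance proportional to $\Lambda'\Lambda'^\top$. Thus $|f|$ and $|\Lambda'|$ have finite moments of order $q$. For $J=2$ these blocks are absent.

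Put $\omega=(f,\Lambda',g,\chi)$, $A=(g_1^2+\chi)^{1/2}$ and $\xi=(g_1\epsilon_1+\sqrt\chi z_1)/A$. Since
\[
(\epsilon_2,\dots,\epsilon_J)^\top=\gamma_0\epsilon_1+\Lambda(g\epsilon_1+\sqrt\chi\,z),
\]
separating the first column of $\Lambda$ gives \eqref{rep}. The correlation $\rho=g_1/A$ is independent of $f$ and has a positive density on $(-1,1)$.

Let $H=A|f|+\{\E(|\epsilon^\circ|^2\mid\omega)\}^{1/2}$. Then $\E H^q<\infty$ and $t\le(1+\tau)H$. As $\Pr(1+\tau>x)\le Cx^{-q}$ for all $x>0$, we have $T^q\Pr(t>T\mid\omega)\le CH^q$. This proves the first bound. Next, with $f_0=0$, we have $\sigma_{jk}\ge\tau A|f_j-f_k|-2H$. Almost surely $f_j\ne f_k$ whenever $j\ge2$ and $k\ne j$. So for almost every $\omega$, the event $\sigma_*\le M$ bounds $\tau$, and $\Pr(t>T,\sigma_*\le M\mid\omega)=0$ for large $T$. Dominated convergence proves the second bound.
\end{proof}

\begin{lemma}\label{lem:lower}
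The family $\cB_1$ is a nonempty subset of $\cB$. Let $p^*=p^*_{u,b,f,\rho}\in\cB_1$, $0<\varepsilon<\min p^*$ and $a\ge0$. There is $c>0$ such that, for every sample and every $s\in[1,\infty]$,
\[
\int t^a\,dQ_{n,s}\ \ge\ c\,G_a(s)\prod_{i=1}^n\{p^*(C_i\mid\hW_i)-\varepsilon\}.
\]
If $\ell^\top b\ne0$, the same holds with $|\ell^\top\beta|$ in place of $t$. For every $\ell\notin\cN^\perp$, some member of $\cB_1$ has $\ell^\top b\ne0$.
\end{lemma}

\begin{proof}
Take $u=0$, $\rho=0$ and $f_j=j-1$. If $J=2$, take $b=0$. If $J\ge3$, use the intercepts to choose $b\in\cN$ with $w_jb=-f_j^2/2$. The first step of the choice then selects the $f_j$ closest to $\xi$. In both cases all choice probabilities are positive constants, so $\cB_1$ is nonempty. They remain positive on $\cW$ after a small change of $b$ within $\cN$, which gives the last claim.

For any $u,b,f$ as in the definition, any $\rho\in[-1,1]$ and any $R_m\to\infty$, we claim that
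\begin{equation}\label{conv}
\begin{gathered}
\beta_m^\perp\to u,\quad \beta_m/R_m\to b,\quad (\epsilon_1,\epsilon/R_m)\Rightarrow(\epsilon_1,f\xi)\text{ under }\theta_m\\
\text{together imply that } p_{\theta_m}\to p^*_{u,b,f,\rho}\text{ uniformly on }\cW .
\end{gathered}
\end{equation}
The choice is determined by the signs of $U_1$ and of $(U_j-U_k)/R_m$ for $j\ge2$, $k\ne j$. Along any sequence in $\cW$ converging to $w$, these variables converge jointly in law to $w_1u+\epsilon_1$ and $(w_j-w_k)b+(f_j-f_k)\xi$, where $f_0=0$. The limits are almost surely nonzero, so the choice probabilities converge to $p^*_{u,b,f,\rho}(\cdot\mid w)$. Compactness of $\cW$ gives \eqref{conv}.

Now fix $p^*$ and $\varepsilon$. By \eqref{conv}, there are $\delta>0$ and $R_0$ such that $\sup|p_\theta-p^*|\le\varepsilon$ whenever the following hold for some $R\ge R_0$: $|\beta^\perp-u|<\delta$, $|\beta/R-b|<\delta$, and the covariance matrix of $(\epsilon_1,\epsilon/R)$ is within $\delta$ of that of $(\epsilon_1,f\xi)$.

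By Lemma \ref{lem:prior}, there is a set of $\omega$ of positive probability on which $(f(\omega),\rho(\omega))$ is as close to $(f,\rho)$ as we wish, and on which $A$, $1/A$ and $\E(|\epsilon^\circ|^2\mid\omega)$ are bounded. For such $\omega$, put $R=\tau A$ and require $R|f(\omega)|\in[5T/4,7T/4]$. For large $T$ this has conditional probability at least $cT^{-q}$. By \eqref{rep}, it implies both $T\le t<2T$ and the covariance condition. Next require
\[
|\beta^\perp-u|<\delta,\qquad |(\beta-\beta^\perp)/R-b|<\delta/2 .
\]
These $\beta$ fill a volume of at least $cT^\kappa$, and for large $T$ they satisfy $|\beta/R-b|<\delta$. Hence there is $T_0$ such that, for $T\ge T_0$, the set
\[
\mathcal A_T=\{\theta:\ T\le t<2T,\ \ |\beta|\le CT,\ \ \sup|p_\theta-p^*|\le\varepsilon\}
\]
has measure at least $cT^{\kappa-q}$ under $d\beta\,d\Pi$. As $\varepsilon$ can be arbitrarily small, $p^*\in\cB$. If $\ell^\top b\ne0$, taking $\delta$ small lets us add the restriction $|\ell^\top\beta|\ge cT$ to $\mathcal A_T$.

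Finally, take $T=2^mT_0$ for the integers $m\ge0$ with $2^m\le s$. These sets are disjoint. On each of them $e^{-|\beta|^2/(2s^2)}\ge c$ and $L_n\ge\prod_i\{p^*(C_i\mid\hW_i)-\varepsilon\}$. The bound follows because $\sum_m2^{m(\kappa+a-q)}\ge cG_a(s)$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $c_0>0$, let
\begin{equation}\label{F}
F(\theta)=\exp\{-c_0|\beta^\perp|^2-c_0|\beta|^2/t^2\}.
\end{equation}
\begin{enumerate}
\item[(i)] If the sample overlaps, then $L_n^{1/n}\le F$ for some $c_0>0$.
\item[(ii)] For $0\le a<q$, $r\ge0$ and all $s\in[1,\infty]$,
\[
\int(1+|\theta|^a+|\beta^\perp|^r)\,F\,e^{-|\beta|^2/(2s^2)}\,d\beta\le Ct^a\min(t,s)^\kappa,
\]
and the integral of the right side under $\Pi$ is at most $CG_a(s)$.
\item[(iii)] We have $|\cE|\le C|\beta^\perp|/\sigma_*$. If $J=2$, then $\int_{\{|\cE|>\varepsilon\}}F\,d\beta\,d\Pi<\infty$ for every $\varepsilon>0$.
\end{enumerate}
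\end{lemma}

\begin{proof}
(i) For $j\ne k$, define the seminorm $\|\beta\|_{jk}=\max_{w\in\cW}|(w_j-w_k)\beta|$ and
\[
D_{jk}(\beta)=\frac1{2n}\sum_{i:\,C_i=j}\{(\hW_{ij}-\hW_{ik})\beta\}_-^2+\frac1{2n}\sum_{i:\,C_i=k}\{(\hW_{ij}-\hW_{ik})\beta\}_+^2 .
\]
Since $p_\theta(j\mid w)\le\Phi\{(w_j-w_k)\beta/\sigma_{jk}\}$ and $\Phi(x)\le e^{-x_-^2/2}$,
\begin{equation}\label{pair}
L_n(\theta)^{1/n}\le\exp\{-D_{jk}(\beta)/\sigma_{jk}^2\}.
\end{equation}
The function $D_{jk}$ is continuous and positively homogeneous of degree two. It depends on $\beta$ only modulo the null space of $\|\cdot\|_{jk}$. Overlap and compactness thus give $D_{j0}(\beta)\ge c\|\beta\|_{j0}^2$. By the definition of $\cN$, $\|\beta\|_{10}\ge c|\beta^\perp|$. By Assumption \ref{as:design}, $\max_j\|\beta\|_{j0}\ge c|\beta|$. As $\sigma_{10}=1$ and $\sigma_{j0}\le t$, \eqref{pair} bounds $L_n^{1/n}$ by both $e^{-c|\beta^\perp|^2}$ and $e^{-c|\beta|^2/t^2}$. Take their geometric mean.

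(ii) The weight times $F^{1/2}$ is at most $Ct^a$. Integrating $F^{1/2}e^{-|\beta|^2/(2s^2)}$ over $\cN^\perp$ and then over $\cN$ gives at most $C\min(t,s)^\kappa$. By Lemma \ref{lem:prior},
\[
\int t^a\min(t,s)^\kappa\,d\Pi\le1+C\int_1^sT^{\kappa+a-q-1}dT+Cs^\kappa\int_s^\infty T^{a-q-1}dT\le CG_a(s),
\]
where the last integral is absent if $s=\infty$.

(iii) Use the same errors at two regressor values $w$ and $w'$. The event that $j$ is chosen changes only if some $U_j-U_k$ changes sign. The density of $\epsilon_j-\epsilon_k$ is at most $1/\sigma_{jk}$, so
\begin{equation}\label{lip}
|p_\theta(j\mid w)-p_\theta(j\mid w')|\le\sum_{k\ne j}\frac{|(w_j-w_k-w_j'+w_k')\beta|}{\sigma_{jk}} .
\end{equation}
Since $|e_l^\top\beta|\le|\beta^\perp|$, the bound on $\cE$ follows. If $J=2$, then $\sigma_*\ge\sigma_{20}-1\ge t-2$, so $|\cE|>\varepsilon$ implies $|\beta^\perp|\ge c(t-2)$. The integral of $F$ over such $\beta$ is at most $Ct^\kappa e^{-c(t-2)_+^2}$, which is bounded in $t$.
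\end{proof}

\begin{lemma}\label{lem:lik}
Let Assumptions \ref{as:first} and \ref{as:id} hold, and consider samples satisfying \eqref{weak}. Put $\mathcal L_n(\theta)=n^{-1}\log\{L_n(\theta)/L_n(\theta_0)\}$.
\begin{enumerate}
\item[(i)] For large $n$ the sample overlaps, and $L_n^{1/n}\le F$ with $c_0$ free of $n$.
\item[(ii)] For every ball $B$ centered at $\theta_0$ there is $c_B>0$, not depending on the samples, such that $\limsup_n\sup_{\theta\notin B}\mathcal L_n(\theta)\le-c_B$.
\item[(iii)] For every $\varepsilon>0$ there is $T$ such that $\limsup_n\sup_{t(\theta)>T}\mathcal L_n(\theta)\le-\Delta_-+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{weak}, $D_{jk}$ converges uniformly on $\{\|\beta\|_{jk}=1\}$, which is compact modulo the null space. Since $p_{\theta_0}$ is bounded below on $\cW$, the limit is at least $c\,\E_0\{(W_{ij}-W_{ik})\beta\}^2$. This is positive by the span condition. Hence $D_{jk}(\beta)\ge c\|\beta\|_{jk}^2$ for all pairs and all large $n$. The proof of Lemma \ref{lem:upper}(i) now gives (i).

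Consider a sequence $\theta_n$, possibly indexed by a subsequence, along which $\mathcal L_n(\theta_n)$ is bounded below. By \eqref{pair}, all ratios $\|\beta_n\|_{jk}/\sigma_{jk}(\theta_n)$ are bounded. By \eqref{lip}, the functions $p_{\theta_n}$ are then uniformly Lipschitz on $\cW$. A further subsequence converges uniformly to some $p$. For each $\delta>0$, along it we have $\limsup\widehat{\mathbb P}_n\log p_{\theta_n}\le P_0\log(p+\delta)$. Letting $\delta\downarrow0$ gives
\begin{equation}\label{usc}
\limsup\mathcal L_n(\theta_n)\le-K(p).
\end{equation}

Let $c_B$ be the infimum of $K$ over the uniform closure of $\{p_\theta:\theta\notin B\}$. It is positive by Pinsker's inequality and Assumption \ref{as:id}. Applying \eqref{usc} to near maximizers proves (ii). If (iii) failed, there would be $n_m\to\infty$ and $\theta_m$ with $t(\theta_m)>m$ and $\mathcal L_{n_m}(\theta_m)>-\Delta_-+\varepsilon$. The limit $p$ in \eqref{usc} would lie in $\cB$ and have $K(p)\le\Delta_--\varepsilon$, a contradiction.
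\end{proof}

\end{document}
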